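# Arbitrary Sketches for Spectral Algorithms: Sharp Rates and a Universal Hardest Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for sketched spectral algorithms are known for particular random ensembles and for sub-sampling. We ask what rate an arbitrary matrix $G\in\mathbb R^{m\times n}$ delivers. Under the capacity and embedding conditions with indices $\beta$ and $\alpha$, the worst-case squared projection error is $m_*(G)^{-\beta}$ up to logarithmic factors. The number $m_*(G)$ comes from a contractive system of $O(\log n)$ scalar equations. The only requirement is that the columns of $G$ receive random signs, or that its row space contain the constant vector. One explicit kernel attains the worst case for all $G$ and all large $n$. We deduce the approximation power of the sketched subspace in Sobolev norms, and a necessary and sufficient condition for the sketched algorithm to be minimax optimal at the usual regularization level. Leverage scores do not determine the answer: two sketches with identical scores can have polynomially different rates.

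## 1 Introduction

Spectral algorithms, such as kernel ridge regression, gradient descent and spectral cutoff, estimate a regression function by filtering an empirical covariance operator. They are statistically optimal under standard conditions, but they work with an $n\times n$ kernel matrix. A sketch $G\in\mathbb R^{m\times n}$ reduces the cost by confining the estimator to the span of the $m$ functions $\sum_jG_{ij}K_{x_j}$.

The existing theory treats one family of sketches at a time. Yang, Pilanci and Wainwright (2017) gave a sufficient condition on the pair formed by the sketch and the kernel matrix, and verified it for Gaussian and randomized orthogonal system (ROS) sketches. Bach (2013) and Rudi, Camoriano and Rosasco (2015) analyzed Nyström sub-sampling. Chen and Yang (2021) connected the two families by adding up signed sub-sampling matrices, and Lin and Cevher (2018) treated general filters. Sharp results on sparse embeddings (Tropp, 2025; Heidary, 2026) also concern specific ensembles.

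The closest work is Wang and Wang (2026), whose setting we adopt. They bound the Sobolev norm error of spectral algorithms with random projections (SARP) in terms of a projection error $\mathcal A_{K,P}$. They control this error by the average effective dimension for Johnson–Lindenstrauss sketches, and, in a separate argument, by the maximal effective dimension for plain Nyström. This raises a question that, to our knowledge, has not been studied: *which property of the matrix $G$ determines the rate?* Our contributions are as follows.

**A formula for every sketch.** We define an effective projection dimension $m_*(G)$ and prove that the worst case of $\mathcal A_{K,P}^2$ is $m_*(G)^{-\beta}$ up to logarithmic factors (Theorems 1 and 2). The matrix may have any rank, sparsity pattern and column scaling.

**A universal hardest kernel.** The lower bound uses a single kernel and input distribution, independent of $G$ and $n$. A sketch that works on this one problem works on the whole class.

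**Necessary and sufficient conditions for optimal rates.** Remark 2 of Wang and Wang (2026) proposes the distance from the target to the sketched subspace as a lower bound on the error. We determine its worst case (Theorem 3) and characterize the sketches for which SARP is optimal (Theorem 4 and Corollary 1). The examples show that a polynomially small perturbation of a Nyström sketch can restore the optimal rate, while another sketch with the same leverage scores does not.

**Notations.** Constants in $\lesssim$, $\asymp$, $c$ and $C$ depend only on the parameters of the assumptions, the norm and the filter. They never depend on $n$, $G$ or the particular kernel, and $n$ is assumed to exceed such a constant. We write $a\approx b$ if $a/b$ and $b/a$ are bounded by a fixed power of $\log n$. We set $(a\otimes b)v=\langle b,v\rangle a$ and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

## 2 Preliminaries

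We observe $n$ independent copies $(x_j,y_j)$ of a pair with $x\sim\rho_{\mathcal X}$, $y=f_\rho(x)+\varepsilon$ and $\mathbb E(\varepsilon\mid x)=0$.

### 2.1 RKHS and Operators

Let $K$ be a measurable kernel with $K(x,x)\le\kappa^2$ and separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. We assume that the inclusion $S_K:\mathcal H\to L^2_{\rho_{\mathcal X}}$ is injective. Put $L_K=S_KS_K^*$ and $C_K=S_K^*S_K$. Their empirical counterparts are built from $S_{K,n}f=n^{-1/2}(f(x_j))_j$, with $C_{K,n}=S_{K,n}^*S_{K,n}$ and $\mathbf y=n^{-1/2}(y_j)_j$.

### 2.2 Interpolation Spaces

Let $(\mu_i,e_i)$ be the eigenpairs of $L_K$ with $\mu_i>0$. The space $[\mathcal H]^t$ has the orthonormal basis $(\mu_i^{t/2}e_i)_i$, and we denote its norm by $\|\cdot\|_t$. Thus $\|\cdot\|_0=\|\cdot\|_\rho$ and $\|\cdot\|_1=\|\cdot\|_{\mathcal H}$. For $0\le t\le1$ and $\lambda>0$,
$$\|f\|_t^2\le\lambda^{-t}\big(\|f\|_\rho^2+\lambda\|f\|_{\mathcal H}^2\big).\tag{1}$$

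## 3 Spectral Algorithms and Arbitrary Sketches

A filter is a family of functions $g_\lambda\ge0$ on $[0,\kappa^2]$ with $t^\nu g_\lambda(t)\le E\lambda^{\nu-1}$ and $t^\nu|1-tg_\lambda(t)|\le F\lambda^\nu$ for all $\nu\in[0,1]$.

Let $G$ have rank $m\ge1$ and columns $g_1,\dots,g_n\in\mathbb R^m$. Let $P$ be the orthogonal projection of $\mathcal H$ onto the span of the functions $\sum_jG_{ij}K_{x_j}$. The estimator and the projection error are
$$f^{rp}_{n,\lambda}=Pg_\lambda(PC_{K,n}P)PS_{K,n}^*\mathbf y,\qquad \mathcal A_{K,P}=\|C_K^{1/2}(I-P)\|.$$
Equivalently, $\mathcal A_{K,P}$ is the supremum of $\|f\|_\rho$ over all $f$ with $\|f\|_{\mathcal H}\le1$ and $\sum_jf(x_j)g_j=0$.

### 3.1 Balanced Sketches

If $G\mathbf 1=0$, the sketch cannot see constant functions. The following condition excludes this degeneracy.

**Definition 1.** A sketch is *balanced* if it is either a fixed matrix $G$ whose row space contains $\mathbf 1$, or of the form $GD$, where $G$ is any fixed matrix and $D$ is diagonal with independent random signs.

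Gaussian, Rademacher, ROS and plain Nyström sketches are all covered by conditioning, because random signs do not change the law of their row spaces.

### 3.2 The Dimension Profile

Let $J=\lceil\log_2n\rceil$. Give the columns independent *depths* $\ell_j\in\{0,\dots,J\}$ with $\mathbb P(\ell_j\ge k)=2^{-k}$, and put $q_k=\mathbb P(\ell_j=k)$. For positive weights $w_0,\dots,w_J$, set
$$W=\sum_jw_{\ell_j}g_jg_j^\top,\qquad \pi_j=w_{\ell_j}g_j^\top W^{-1}g_j,\qquad \hat d_k=\sum_{j:\,\ell_j=k}\pi_j .$$
Here $\pi_j=\Pi_{jj}$, where $\Pi$ projects onto the row space of $G\operatorname{diag}(\sqrt{w_{\ell_j}})$.

**Definition 2 (Effective projection dimension).** The *dimension profile* of $G$ is the positive solution $(d_k)$ of
$$d_k=\mathbb E\,\hat d_k,\qquad w_k=d_k^{1-\beta}/q_k,\qquad k=0,\dots,J.\tag{2}$$
Let $k_*$ be the least $k$ with $d_k^{\alpha\beta-1}\le2^k$, and put $m_*=m_*(G)=d_{k_*}\vee1$.

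To interpret (2), note that $d$ eigenfunctions with eigenvalue $d^{-\beta}$, spread over a set of probability $q$, contribute $d^{1-\beta}/q$ to $K(x,x)$ there. So $d_k$ counts the directions that the sketch resolves on a set of probability $q_k$, while every other scale interferes as strongly as the capacity allows.

**Proposition 1.** *For $\beta>1$, system (2) has exactly one solution. It depends only on $\beta$ and the row space of $G$, is unaffected by column signs, and satisfies*
$$\sum_kd_k=m,\qquad \tfrac12d_k\le d_{k+1}\le d_k,\qquad d_k\le nq_k,\qquad 1\le \frac{w_{k+1}}{w_k}\le2^\beta.\tag{3}$$
*For $\alpha\ge1/\beta$, the index $k_*$ exists, $m_*^{\alpha\beta}\le n$, and*
$$m_*\le\min_k\max\big\{1,\ d_k,\ (2^kd_k)^{1/(\alpha\beta)}\big\}\le2m_*.\tag{4}$$

The solution is the limit of an iteration with contraction ratio $1-1/\beta$, modeled on the iteration of Cohen and Peng (2015) for Lewis weights.

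## 4 Main Results

**Assumption 1 (Capacity condition).** For some $\beta>1$ and all $\lambda>0$, $\mathcal N(\lambda)=\operatorname{Tr}\big(C_K(C_K+\lambda)^{-1}\big)\le Q^2\lambda^{-1/\beta}$.

**Assumption 2 (Embedding condition).** For some $\alpha\in[1/\beta,1]$ and all $f\in[\mathcal H]^\alpha$, $\|f\|_\infty\le A\|f\|_\alpha$.

Let $\mathcal K$ be the class of pairs $(K,\rho_{\mathcal X})$ satisfying both assumptions with fixed $\alpha,\beta,Q,A,\kappa$. Assumption 2 implies
$$\mathcal N_\infty(\lambda)=\operatorname*{ess\,sup}_x\langle K_x,(C_K+\lambda)^{-1}K_x\rangle\le A^2\lambda^{-\alpha}$$
(Fischer and Steinwart, 2020).

**Assumption 3 (Source and noise conditions).** $\|f_\rho\|_s\le R$ and $\mathbb E(\varepsilon^2\mid x)\le\sigma^2$.

Errors are measured in $\|\cdot\|_\gamma$, where $0\le\gamma\le1$ and $\gamma<s\le2$. With $\lambda_n=n^{-\beta/(s\beta+1)}$, the minimax rate for the squared error is $\lambda_n^{s-\gamma}$ (Wang and Wang, 2026, Section 4). All proofs are in the Supplementary Material.

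### 4.1 Lower Bound from a Single Kernel

Let $x=(u,\xi)$, where $u$ is uniform on $(0,1]$ and $\xi$ is an independent array of independent random signs. For integers $i\ge1$, $0\le k\le(\alpha\beta-1)i$ and $1\le r\le2^i$, define
$$e_{ikr}(x)=2^{k/2}\,\mathbf 1\{u\le2^{-k}\}\,\xi_{ikr},\qquad \nu_i=c_0(i^32^i)^{-\beta}.$$
The functions $e_{ikr}$ are orthonormal. Put
$$K_*(x,x')=\sum_{i,k,r}\nu_i\,e_{ikr}(x)e_{ikr}(x').$$

**Theorem 1.** *For a sufficiently small constant $c_0$, the kernel $K_*$ with this input distribution belongs to $\mathcal K$. For every $G$, with or without random signs, with probability at least $1-1/n$,*
$$\mathcal A_{K_*,P}^2\gtrsim(m_*\log^9n)^{-\beta}.$$

### 4.2 Rates for General Sketches

**Theorem 2.** *For every balanced sketch and every member of $\mathcal K$, with probability at least $1-1/n$,*
$$\mathcal A_{K,P}^2\le\bar\lambda:=C\,(\log^2n/m_*)^\beta.$$

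Together, the two theorems identify the worst-case projection error. They also show that no member of $\mathcal K$ is harder than $K_*$ by more than a factor $C\log^{11\beta}n$, whatever the balanced sketch.

Let $m_\gamma$ be the number $m_*$ computed with the indices $\big(\alpha/(2-\gamma),\,(2-\gamma)\beta\big)$. In particular, $m_1=m_*$.

**Theorem 3.** *For every balanced sketch and every member of $\mathcal K$, with probability at least $1-1/n$, all $f_\rho$ with $\|f_\rho\|_s\le R$ satisfy*
$$\inf_{f\in\operatorname{Ran}P}\|f-f_\rho\|_\gamma^2\lesssim(\log^2n/m_\gamma)^{\beta(s-\gamma)}.$$
*For $K_*$, there is a nonrandom such $f_\rho$ for which the infimum is at least $c(m_\gamma\log^9n)^{-\beta(s-\gamma)}$ with probability at least $1-1/n$.*

**Theorem 4.** *Consider a balanced sketch and any filter.*

*(1) Under Assumptions 1–3, let $\lambda=\lambda_n\vee\bar\lambda$. With probability at least $1-\delta-2/n$,*
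$$\|f^{rp}_{n,\lambda}-f_\rho\|_\gamma^2\lesssim\delta^{-1}(\lambda_n\vee\bar\lambda)^{s-\gamma}.$$

*(2) Put $\underline\lambda=c(m_*\log^9n)^{-\beta}$. For $K_*$, there is a noiseless model satisfying Assumption 3 such that, with probability at least $0.9$,*
$$\inf_{\lambda\ge\lambda_n}\|f^{rp}_{n,\lambda}-f_\rho\|_\gamma^2\gtrsim\Big(\underline\lambda\wedge\sqrt{\lambda_n\underline\lambda}\Big)^{s-\gamma}.$$

Comparing these bounds with $\lambda_n^{s-\gamma}$ gives the characterization.

**Corollary 1.** *For a sequence of balanced sketches, the following hold up to powers of $\log n$, with probability $0.9$ and uniformly over Assumptions 1–3.*

*(1) SARP attains the minimax rate with some $\lambda\ge\lambda_n$ if and only if $m_*\ge n^{1/(s\beta+1)}$.*

*(2) $\operatorname{Ran}P$ contains a function of that accuracy if and only if $m_\gamma\ge n^{1/(s\beta+1)}$.*

**Remark 1.** For $\gamma=1$ the two conditions coincide, so SARP is optimal whenever any estimator with values in $\operatorname{Ran}P$ is. For $\gamma<1$ they can differ, as Section 5 shows. In that case our converse for SARP does not cover $\lambda<\lambda_n$.

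### 4.3 Rates for Specific Sketches

The leverage scores of $G$ are the numbers $g_j^\top(GG^\top)^{-1}g_j$. Call $G$ *flat* if it has $n'$ nonzero columns, each with score $m/n'$.

We also consider two further sketches, both used with random signs. Let $n=m(b+1)$ and $\theta=1/a$, where $a,b$ are positive integers and $a+1$ divides $m$.

- **Leaky Nyström.** The rows have disjoint supports. Each row has one entry $1$, at its *landmark*, and $b$ entries $\sqrt{\theta/b}$.
- **Its twin.** The landmarks are split into groups of size $a+1$, and each group carries $a$ rows spanning its zero-sum vectors. The other columns are split into groups of size $b(a+1)$, and each group carries one row of ones.

Both have rank $m$. In both, the landmarks have score $a/(a+1)$ and the other columns have score $1/(b(a+1))$.

**Corollary 2.** *The effective projection dimensions are*
$$m_*\approx\begin{cases}m\wedge (n')^{1/(\alpha\beta)}&\text{for a flat sketch,}\\ m^{1/(\alpha\beta)}\vee\big(\theta^{1/\beta}m\wedge n^{1/(\alpha\beta)}\big)&\text{for leaky Nyström,}\\ m^{1/(\alpha\beta)}\vee\big(\theta m\wedge n^{1/(\alpha\beta)}\big)&\text{for its twin.}\end{cases}$$

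**Remark 2.** Hadamard ROS sketches are flat with $n'=n$, and plain Nyström is flat with $n'=m$. For $\alpha-1/\beta<s\le2$, the first line therefore recovers both dimensions of Wang and Wang (2026), namely $n^{1/(s\beta+1)}$ and $n^{\alpha\beta/(s\beta+1)}$, and shows that they are necessary.

## 5 A Worked Example

Take $\alpha=1$, $\beta=2$, $s=1$, $\gamma=0$ and $m\asymp\sqrt n$. The minimax rate is $n^{-2/3}$. The table lists worst-case squared errors up to logarithmic factors. Its entries follow from Section 4; no simulation is involved.

| Sketch | $m_*$ | $m_0$ | Best element of $\operatorname{Ran}P$ | SARP with $\lambda\ge\lambda_n$ |
|---|---|---|---|---|
| Plain Nyström | $n^{1/4}$ | $n^{1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Leaky, $\theta\asymp n^{-1/3}$ | $n^{1/3}$ | $n^{5/12}$ | $n^{-5/6}$ | $n^{-2/3}$ |
| Twin, $\theta\asymp n^{-1/3}$ | $n^{1/4}$ | $n^{1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ |
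| Leaky, $\theta\asymp n^{-2/3}$ | $n^{1/4}$ | $n^{1/3}$ | $n^{-2/3}$ | between $n^{-7/12}$ and $n^{-1/2}$ |

The second sketch is within $O(n^{-1/6})$ of the first in operator norm, yet it is minimax optimal. The third has exactly the leverage scores of the second, yet no estimator in its range improves on plain Nyström. The range of the fourth contains a function of optimal accuracy, which SARP misses at every $\lambda\ge\lambda_n$.

## 6 Conclusion

The dimension profile determines, up to logarithmic factors, the worst-case projection and approximation errors of every balanced sketch. It also decides whether SARP is optimal, and a single kernel realizes all the lower bounds.

We have not optimized the logarithmic factors. The analysis is restricted to $s\le2$ and to sketches independent of the data, which excludes sampling by kernel leverage scores. The exact rate of SARP for suboptimal sketches with $\gamma<1$ remains open.

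## Supplementary Material

### I. Standard Inequalities

All vectors lie in separable Hilbert spaces. In (T1) and (T2), the sums have at most $n$ terms and $p\ge\log n$.

**(T1)** For fixed vectors $a_j,b_j$ and independent signs $\epsilon_j$,
$$\Big\|\sum\epsilon_j\,a_j\otimes b_j\Big\|_{L^p}^2\lesssim p\,\Big\|\sum\|b_j\|^2a_j\otimes a_j\Big\|+p\,\Big\|\sum\|a_j\|^2b_j\otimes b_j\Big\|.$$
This is the integrated form of Tropp (2012, Theorem 1.5), applied on the spans of the vectors.

**(T2)** If the $a_j$ are independent, $\|a_j\|^2\le1/t\le1/p$ and $\sum\mathbb E\,a_j\otimes a_j\preceq I$, then
$$\Big\|\sum(a_j\otimes a_j-\mathbb E\,a_j\otimes a_j)\Big\|_{L^p}\lesssim\sqrt{p/t}.$$
Indeed, by symmetrization and (T1), the left side $x$ satisfies $x^2\lesssim(p/t)(1+x)$. This argument is due to Rudelson (1999).

**(T3)** If the $a_j$ are independent and centered with $\|a_j\|\le b_j$, then $\mathbb P\big(\|\sum a_j\|^2>x\sum b_j^2\big)\le2e^{-x/2}$ (Pinelis, 1994, Theorem 3.5).

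**(T4)** Let $X_j$ be independent centered symmetric $m\times m$ matrices with $\lambda_{\max}(X_j)\le v$ and $\|\sum\mathbb EX_j^2\|\le v$. Then $\mathbb P\big(\lambda_{\max}(\sum X_j)\ge\frac12\big)\le me^{-1/(10v)}$ (Tropp, 2012, Theorem 1.4).

### II. Properties of the Profile

**Proof of Proposition 1.** Put
$$H_w(t)=\sum_j\mathbb E\;g_j^\top\Big(tg_jg_j^\top+\sum_{i\ne j}w_{\ell_i}g_ig_i^\top\Big)^{-1}g_j .$$
Then $\mathbb E\hat d_k=q_kw_kH_w(w_k)$. Hence (2) is equivalent to $w=T(w)$, where
$$T(w)_k=q_k^{-1}H_w(w_k)^{1/\beta-1}.$$
The map $T$ preserves the coordinatewise order, and $T(cw)=c^{1-1/\beta}T(w)$. It is therefore a contraction in the complete metric $\max_k|\log(w_k/w_k')|$, which gives existence and uniqueness. The invariances hold because they hold for each $\pi_j$.

At the fixed point write $H=H_w$. The function $H$ is nonincreasing. The function $tH(t)$ is a sum of $n$ expected leverage scores, so it is nondecreasing and at most $n$. Consequently $tH(t)^{1-1/\beta}$ is strictly increasing. Its value at $w_k$ is $1/q_k$, so $w_k$ is nondecreasing in $k$.

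It follows that $d_k=H(w_k)^{1/\beta}$ is nonincreasing, and that $d_k/q_k=w_kH(w_k)\le n$ is nondecreasing. Together with $q_{k+1}\ge q_k/2$ and $\sum_j\pi_j=m$, this gives (3).

Since $d_J\le1$, the index $k_*$ exists, and
$$d_{k_*}^{\alpha\beta}\le2^{k_*}d_{k_*}\le d_{k_*}/q_{k_*}\le n.\tag{5}$$
The left inequality in (4) follows from (5) and the monotonicity of $d_k$ and $2^kd_k$.

For the right inequality take $k=k_*$. If $k_*=0$, then $\alpha\beta=1$ or $d_0\le1$, and the maximum equals $m_*$. If $k_*\ge1$, then $\alpha\beta>1$, and minimality gives
$$2^{k_*}<2\,(2d_{k_*})^{\alpha\beta-1},\tag{6}$$
so the maximum is at most $2m_*$. ∎

We record two consequences. First, $d_0\ge m/(J+1)$ by (3), and (6) gives $d_{k_*}>1/2$ when $k_*\ge1$. Hence $d_k\ge1/(J+1)$ for all $k\le k_*$.

Second, fix $k\le h\le J$ and let $\overline W=\sum_jw_{\ell_j\wedge h}\,g_jg_j^\top$. Since $\overline W\preceq W$,
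$$\sum_{\ell_j\ge k}w_{\ell_j\wedge h}\,g_j^\top\overline W^{-1}g_j=m-\sum_{\ell_j<k}w_{\ell_j}g_j^\top\overline W^{-1}g_j\le\sum_{k'\ge k}\hat d_{k'}.\tag{7}$$

**Lemma 1.** *With probability at least $1-n^{-2}$, for all $k$,*
$$\tfrac12d_k-C\log^2n\le\hat d_k\le2d_k+C\log^2n.$$

**Proof.** For a function $Z$ of the depths, let $|\nabla Z|^2$ be the sum of its squared increments over all changes of one depth by $\pm1$.

For a single depth, with $\Delta_i=Z(i+1)-Z(i)$,
$$\operatorname{Var}Z\le\sum_kq_k\Big(\sum_{i<k}\Delta_i\Big)^2\lesssim\sum_iq_i\Delta_i^2.$$
The second step is Young's convolution inequality, using $q_k\le2^{1-(k-i)}q_i$. By tensorization, $\operatorname{Var}Z\lesssim\mathbb E|\nabla Z|^2$ for $n$ depths.

We pass to moments as in Aida and Stroock (1994). Let $\mathbb EZ=0$ and $p\ge4$, and apply the variance bound to $|Z|^{p/2}$. Neighboring configurations have probabilities within a factor $2$, so
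$$\mathbb E|Z|^p\le(\mathbb E|Z|^{p/2})^2+Cp^2\,\mathbb E\big[|Z|^{p-2}|\nabla Z|^2\big].$$
Hölder's inequality gives $\|Z\|_{L^p}^2\le\|Z\|_{L^{p/2}}^2+Cp^2\|\nabla Z\|_{L^p}^2$. Iterating, we obtain $\|Z\|_{L^p}\lesssim p\|\nabla Z\|_{L^p}$ whenever $p\ge2$ is a power of two.

Changing $\ell_j$ by one multiplies its weight by some $t\in[2^{-\beta},2^\beta]$. By the Sherman–Morrison formula, each $\pi_i$ with $i\ne j$ changes by
$$\frac{|t-1|\,\Pi_{ij}^2}{1+(t-1)\pi_j}\le2^\beta\Pi_{ij}^2,$$
and the new value of $\pi_j$ is at most $2^\beta\pi_j$. So $\hat d_k$ changes by at most
$$2^\beta\sum_{i:\,\ell_i=k}\Pi_{ij}^2+2^\beta\pi_j\mathbf 1\{|\ell_j-k|\le1\}\le2^{\beta+1}.$$
Since $\sum_j\Pi_{ij}^2=\pi_i$, we get $|\nabla\hat d_k|^2\lesssim\hat d_{k-1}+\hat d_k+\hat d_{k+1}$, where terms out of range are zero.

Let $B=\max_k\|\hat d_k\|_{L^p}/(d_k+p^2)$. The preceding bounds and (3) give
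$$\|\hat d_k-d_k\|_{L^p}\lesssim p\sqrt{B(d_k+p^2)}.$$
Hence $B\le1+C\sqrt B$, so $B\lesssim1$. Choose $p\in[3\log n,6\log n]$, and finish with Markov's inequality and a union bound. ∎

### III. Proof of Theorem 1

Take $c_0\le1$. The eigenvalue $\nu_i$ has multiplicity at most $\beta i2^i$, so
$$\mathcal N(\lambda)\le\sum_i\beta i2^i(\nu_i/\lambda)^{1/\beta}\le2\beta c_0^{1/\beta}\lambda^{-1/\beta}.$$
Moreover,
$$K_*(x,x)\le\sum_{i,k,r}\nu_i^\alpha e_{ikr}(x)^2\le2\sum_i\nu_i^\alpha2^{\alpha\beta i}\le3c_0^\alpha .$$
By Cauchy–Schwarz, the last bound also controls the squared embedding constant. Thus $K_*$ belongs to $\mathcal K$ for small $c_0$.

**Lemma 2.** *Fix any $c_0\in(0,1]$, and let $\underline\lambda=c(m_*\log^9n)^{-\beta}$ with $c$ sufficiently small. For every $t\in(0,\underline\lambda]$, the kernel $K_*$ has a nonrandom eigenpair $(\nu,e)$ with $16^{-\beta}t\le\nu\le t$ such that, with probability at least $1-1/n$,*
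$$\|P(\sqrt\nu\,e)\|_{\mathcal H}^2\le\nu/(2\underline\lambda).$$

**Proof.** Random column signs do not affect the profile, so we may condition on them. Realize the depths as $\ell_j=J\wedge\lfloor\log_2(1/u_j)\rfloor$. Then $\ell_j\ge k$ exactly when $u_j\le2^{-k}$. Condition on values of $u_1,\dots,u_n$ for which Lemma 1 holds.

For $k\le k_*$, put
$$W_k=w_k\sum_{\ell_j\ge k}g_jg_j^\top,\qquad V=\sum_{k\le k_*}W_k,\qquad M_k=V^{-1/2}W_kV^{-1/2}.$$
With $h=k_*$ we have $V\succeq\overline W$. So (7), Lemma 1 and $d_k\ge1/(J+1)$ give
$$\operatorname{Tr}M_k\le\sum_{k'\ge k}\hat d_{k'}\lesssim d_k\log^4n.\tag{8}$$

Choose $N_k=2^{i_k}\in[d_k\log^6n,\,2d_k\log^6n)$. Then $1\le i_k\lesssim\log n$, so $\nu_{i_k}\gtrsim(d_k\log^9n)^{-\beta}$. We also have $2^k\le N_k^{\alpha\beta-1}$. This is trivial for $k=0$, follows from the definition of $k_*$ for $k<k_*$, and follows from (6) for $k=k_*\ge1$ and large $n$. Hence $e_{i_k,k,r}$ is an eigenfunction of $K_*$ for each $r\le N_k$.

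The vectors
$$z_{kr}=\sqrt{w_k}\;V^{-1/2}\sum_{\ell_j\ge k}\xi_{i_k,k,r}(x_j)\,g_j$$
are independent Rademacher sums with covariance $M_k$. Their fourth moments satisfy $\mathbb E\|z_{kr}\|^2z_{kr}z_{kr}^\top\preceq3\operatorname{Tr}(M_k)M_k$. Since $\sum_kM_k=I$, (8) allows us to apply (T4) to the matrices $(M_k-z_{kr}z_{kr}^\top)/N_k$ with $v\asymp\log^{-2}n$. With probability at least $1-n^{-2}$,
$$\sum_{k,r}z_{kr}z_{kr}^\top/N_k\succeq I/2.$$

Let $\mathbf K=(K_*(x_i,x_j))_{ij}$. Keeping only the selected eigenfunctions, and using $2^k/w_k\asymp d_k^{\beta-1}$, we get
$$G\mathbf KG^\top\succeq\tfrac12\min_{k\le k_*}\frac{\nu_{i_k}2^kN_k}{w_k}\;V\succeq c'(\log n)^{6-9\beta}\,V.\tag{9}$$

Take $c$ so small that $\underline\lambda\le\nu_{i_{k_*}}$. Let $i\ge i_{k_*}$ be the least index with $\nu_i\le t$, and put $\nu=\nu_i$ and $e=e_{i,k_*,1}$. Consecutive values of $\nu_i$ differ by a factor of at most $16^\beta$, so $\nu\ge16^{-\beta}t$.

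Let $z=\sum_je(x_j)g_j$. By (T3) and (8), with probability at least $1-n^{-2}$,
$$z^\top V^{-1}z\lesssim\log n\cdot\frac{2^{k_*}}{w_{k_*}}\operatorname{Tr}M_{k_*}\lesssim m_*^\beta\log^5n.$$
Combining this with (9) gives
$$\|P(\sqrt\nu\,e)\|_{\mathcal H}^2=\nu\,z^\top(G\mathbf KG^\top)^{-1}z\lesssim\nu\,(m_*\log^9n)^\beta,$$
which is the claim for small $c$. ∎

Theorem 1 follows by taking $t=\underline\lambda$, since
$$\mathcal A_{K_*,P}^2=\|(I-P)C_{K_*}^{1/2}\|^2\ge\nu\,\|(I-P)(\sqrt\nu\,e)\|_{\mathcal H}^2\ge\nu/2.\qquad∎$$

### IV. Proof of Theorem 2

The idea is to assign depths to the inputs so that points where functions can be large are deep. After reweighting by the profile, all evaluation functionals have small norm, and the next lemma applies.

**Lemma 3.** *Let $\Gamma$ be an orthogonal projection on $\mathbb R^n$. Let $\zeta_j$ be independent centered vectors with $\|\zeta_j\|\le1$. With probability at least $1-n^{-2}$, every $v$ with $\Gamma(\langle\zeta_j,v\rangle)_j=0$ satisfies*
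$$\sum_j\Gamma_{jj}\,\mathbb E\langle\zeta_j,v\rangle^2\le C\log^2n\,\|v\|^2,$$
*where the expectation is taken with $v$ held fixed.*

**Proof.** Put $p=\lceil2\log n\rceil$, $t=C_0p^2$ and $M=\sum_j\Gamma_{jj}\mathbb E\,\zeta_j\otimes\zeta_j$. Let $z_j=(M+t)^{-1/2}\zeta_j$, so that $\|z_j\|^2\le1/t$. With $v_j$ the $j$th column of $\Gamma$, set
$$Y=\sum_jv_j\otimes z_j,\qquad \widehat M=\sum_j\Gamma_{jj}\,z_j\otimes z_j.$$
Since $\mathbb E\widehat M\preceq I$, (T2) gives $\|\widehat M-\mathbb E\widehat M\|_{L^p}\lesssim\sqrt{p/t}$ and $\|\widehat M\|_{L^p}\lesssim1$. Symmetrization and (T1) then give $\|Y\|_{L^p}\lesssim\sqrt p$.

The operator $Y^*Y-\widehat M$ is four times the average of $\sum_{i\in I,\,j\notin I}\Gamma_{ij}z_i\otimes z_j$ over all subsets $I$. Let $Y'$ be built from independent copies $z_j'$. Each of these sums has the law of a conditional expectation of $Y^*Y'$. Hence
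$$\|Y^*Y-\widehat M\|_{L^p}\le4\|Y^*Y'\|_{L^p}.$$

Write $Y^*Y'=\sum_iz_i\otimes b_i$ with $b_i=\sum_j\Gamma_{ij}z_j'$. Let $\Theta$ be the maximum of $\|b_i\|/\sqrt{\Gamma_{ii}}$ over all $i$ with $\Gamma_{ii}>0$. By (T3), $\|\Theta\|_{L^p}\lesssim\sqrt{p/t}$. The two variance terms in (T1) are at most $\Theta^2\|\widehat M\|$ and $\|Y'\|^2/t$. Symmetrizing conditionally on $Y'$ therefore gives $\|Y^*Y'\|_{L^p}\lesssim p/\sqrt t$.

For large $C_0$, Markov's inequality yields $\|Y^*Y-\mathbb E\widehat M\|\le1/2$ with probability at least $1-n^{-2}$. For $v$ as in the statement, $Y(M+t)^{1/2}v=0$. Hence $\langle v,Mv\rangle\le\frac12\langle v,(M+t)v\rangle$, which is the claim. ∎

The next lemma is a regularized form of the outlier removal of Dunagan and Vempala (2004).

**Lemma 4.** *Under Assumption 1, for $\eta>0$ and $q\in(0,1)$, there is a set $S$ of probability at least $1-q$ such that, for all $x\in S$, $f\in\mathcal H$ and $a\in\mathbb R$,*
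$$(f(x)-a)^2\le\tau\Big(\int_S(f-a)^2d\rho_{\mathcal X}+\eta\|f\|_{\mathcal H}^2+\eta a^2\Big),\qquad\tau=\frac{\beta(Q^2+1)}{q\,\eta^{1/\beta}}.$$

**Proof.** Put $\psi_x=(K_x,1)\in\mathcal H\oplus\mathbb R$, $C_S=\int_S\psi_x\otimes\psi_x\,d\rho_{\mathcal X}$ and $\Phi(S)=\log\det(I+C_S/\eta)$. The nonzero spectrum of $C_{\mathcal X}$ is that of $L_K+1\otimes1$, so
$$\Phi(\mathcal X)\le\int_\eta^\infty\mathcal N(t)\,\frac{dt}t+\log(1+1/\eta)\le\tau q.$$

Start from $S^0=\mathcal X$ and let
$$S^{i+1}=\{x\in S^i:\langle\psi_x,(C_{S^i}+\eta)^{-1}\psi_x\rangle\le\tau\}.$$
Concavity of $\log\det$ gives $\Phi(S^i)-\Phi(S^{i+1})\ge\tau\rho_{\mathcal X}(S^i\setminus S^{i+1})$. Summing over $i$ shows that $S=\bigcap_iS^i$ has probability at least $1-q$.

Since $C_{S^i}\to C_S$ in norm, $\langle\psi_x,(C_S+\eta)^{-1}\psi_x\rangle\le\tau$ on $S$. Now apply Cauchy–Schwarz to $\langle(f,-a),\psi_x\rangle$. ∎

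**Proof of Theorem 2.** Let $\Lambda=C_1\log^2n$ with $C_1$ large. The implied constants in Steps 1–3 do not depend on $C_1$. If $m_*<\Lambda$, the claim follows from $\mathcal A_{K,P}\le\kappa$. We therefore assume $m_*=d_{k_*}\ge\Lambda$. In Steps 1–3, $G$ is any fixed matrix.

*Step 1: a pointwise bound.* For $k\le k_*$, put $\eta_k=(\Lambda/d_k)^\beta$, and write $\eta_*=\eta_{k_*}$. This sequence is nondecreasing. For $k<k_*$, let $S_k$ be the set from Lemma 4 with $\eta=\eta_k$ and $q=q_{k+1}/4$. Let $S_{k_*}=\mathcal X$.

Define $\iota(x)=\min\{k:x\in S_k\}$ and $p_k=\mathbb P(\iota=k)$. Then $p_k\le q_k/4$ for $k\ge1$. For $f\in\mathcal H$, put $\bar f=\mathbb E(f\mid\iota=0)$ and
$$\mathcal V(f)=\mathbb E\frac{(f(x)-\bar f)^2}{\eta_{\iota(x)}},\qquad \|f\|_\star^2=\|f\|_{\mathcal H}^2+\mathcal V(f)+\frac{\bar f^2}{\eta_*}.$$
This is a nonrandom equivalent Hilbert norm on $\mathcal H$, and $\|f\|_\rho^2\le2\eta_*\|f\|_\star^2$. We claim that, for almost every $x$ and with $k=\iota(x)$,
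$$(f(x)-\bar f)^2\lesssim\frac{d_k\eta_k}{\Lambda q_k}\|f\|_\star^2=\Lambda^{\beta-1}w_k\|f\|_\star^2.\tag{10}$$

For $k<k_*$, use Lemma 4 with $a=\bar f$, noting that $\eta_\iota\le\eta_k$ on $S_k$ and $|\bar f|\le\kappa\|f\|_{\mathcal H}$. For $k=k_*$, Assumption 2 and (1) bound the left side by $C\eta_*^{1-\alpha}\|f\|_\star^2$, and (5) gives $\eta_*^{-\alpha}\le d_{k_*}/(\Lambda q_{k_*})$.

*Step 2: depths for the inputs.* If $\iota(x)\ge1$, put $\ell=\iota(x)$. If $\iota(x)=0$, use independent randomness to put $\ell=0$ with probability $q_0/p_0$, and $\ell=k\ge1$ with probability $(q_k-p_k)/p_0$. Then $\ell\ge\iota(x)$, and $\ell$ has exactly the law $(q_k)$.

For $1\le k\le k_*$, the law of $x$ given $\ell=k$ is a mixture of its laws given $\iota=k$ and given $\iota=0$. The first has weight $p_k/q_k\le1/4$. The variance formula for a mixture gives
$$q_k\operatorname{Var}(f\mid\ell=k)\ge\tfrac12\,\mathbb E\big[(f-\bar f)^2\mathbf 1\{\iota=k\}\big].\tag{11}$$
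This also holds for $k=0$, because $q_0=1/2$.

*Step 3: the null space of the sketch.* Assign depths independently to $x_1,\dots,x_n$, and condition on depths for which Lemma 1 holds. The functionals
$$\zeta_j(f)=w_{\ell_j}^{-1/2}\big(f(x_j)-\mathbb E(f\mid\ell=\ell_j)\big)$$
are then independent and centered. By (10) and the monotonicity of $w_k$, their squared norms with respect to $\|\cdot\|_\star$ are at most $C\Lambda^{\beta-1}$.

Let $\Gamma$ project onto the vectors in $\operatorname{Ran}\Pi$ that are orthogonal to the indicators of all $J+1$ depth classes. The projection $\Pi-\Gamma$ has rank at most $J+1$. So, for $k\le k_*$,
$$\sum_{\ell_j=k}\Gamma_{jj}\ge\hat d_k-J-1\ge d_k/4.$$

Let $Pf=0$. Then $\Pi$ annihilates $(w_{\ell_j}^{-1/2}f(x_j))_j$, and hence $\Gamma$ annihilates $(\zeta_j(f))_j$. By Lemma 3, with probability at least $1-n^{-2}$, all such $f$ satisfy
$$\sum_{k\le k_*}\frac{d_k}{w_k}\operatorname{Var}(f\mid\ell=k)\lesssim\Lambda^{\beta-1}\log^2n\,\|f\|_\star^2.$$
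Since $d_k/w_k=\Lambda^\beta q_k/\eta_k$, (11) gives $\mathcal V(f)\le(C/C_1)\|f\|_\star^2\le\frac16\|f\|_\star^2$.

Moreover, $\bar f^2\le2(\mathbb Ef)^2+2\eta_*\mathcal V(f)$, where $\mathbb Ef=\int f\,d\rho_{\mathcal X}$. Substituting both bounds into the definition of the norm gives $\|f\|_\star^2\le2\|f\|_{\mathcal H}^2+4(\mathbb Ef)^2/\eta_*$. Therefore
$$\|f\|_\rho^2\le4\eta_*\|f\|_{\mathcal H}^2+8(\mathbb Ef)^2\qquad\text{whenever }Pf=0.\tag{12}$$

*Step 4: the mean.* Sketching $K$ with $GD$ is the same as sketching the kernel $\epsilon\epsilon'K(x,x')$ on $\mathcal X\times\{\pm1\}$ with $G$. This kernel belongs to $\mathcal K$, and all functions in its RKHS have mean zero. So (12) gives $\mathcal A_{K,P}^2\le4\eta_*$.

If instead $\mathbf 1$ lies in the row space, then $Pf=0$ implies $\sum_jf(x_j)=0$. Apply (T3) to the centered vectors $(C_K+\eta_*)^{-1/2}(K_{x_j}-\mathbb EK_x)$. With probability at least $1-n^{-2}$, all such $f$ satisfy
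$$(\mathbb Ef)^2\lesssim\frac{\mathcal N_\infty(\eta_*)\log n}{n}\big(\|f\|_\rho^2+\eta_*\|f\|_{\mathcal H}^2\big).$$
By (5), $\mathcal N_\infty(\eta_*)\le A^2n/\Lambda$, so the full coefficient is at most $1/16$. Then (12) gives $\mathcal A_{K,P}^2\le9\eta_*$. ∎

### V. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $\widetilde K(x,x')=\sum_i\mu_i^{2-\gamma}e_i(x)e_i(x')$, and let $\widetilde P$ be the corresponding projection. This kernel is bounded. It satisfies Assumptions 1 and 2 with the indices $(\alpha/(2-\gamma),(2-\gamma)\beta)$, because $\widetilde{\mathcal N}(t^{2-\gamma})\le2\mathcal N(t)$ and $[\widetilde{\mathcal H}]^{\alpha/(2-\gamma)}=[\mathcal H]^\alpha$.

The map $L_K^{1-\gamma}$ is an isometry from $[\mathcal H]^\gamma$ onto $\widetilde{\mathcal H}$. It sends $K_x$ to $\widetilde K_x$, and hence $\operatorname{Ran}P$ onto $\operatorname{Ran}\widetilde P$. It sends $f_\rho$ to $C_{\widetilde K}^{a/2}v$, where $\|v\|_{\widetilde{\mathcal H}}\le R$ and $a=(s-\gamma)/(2-\gamma)\le1$.

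For unit vectors $u$, Jensen's inequality gives $\|C_{\widetilde K}^{a/2}u\|\le\|C_{\widetilde K}^{1/2}u\|^a$. Applying this on $\ker\widetilde P$ yields
$$\inf_{f\in\operatorname{Ran}P}\|f-f_\rho\|_\gamma=\|(I-\widetilde P)C_{\widetilde K}^{a/2}v\|\le R\,\mathcal A_{\widetilde K,\widetilde P}^{\,a}.$$
Theorem 2 now gives the upper bound.

The product of the two indices is unchanged. So $\widetilde K_*$ is exactly the kernel of Section 4.1 for the new indices, with constant $c_0^{2-\gamma}$. Lemma 2 supplies an eigenfunction $e$ whose $K_*$-eigenvalue is $\nu\asymp(m_\gamma\log^9n)^{-\beta}$, and of which $\widetilde P$ retains at most half the squared norm. For $f_\rho=R\nu^{s/2}e$, the squared distance is then at least $R^2\nu^{s-\gamma}/2$. ∎

**Proof of Theorem 4.** (1) We use the usual error decomposition (Rudi et al., 2015; Lin and Cevher, 2018). Write $C_\lambda=C_K+\lambda$ and $T=PC_{K,n}P$. Since $m_*^{\alpha\beta}\le n$, we have $\mathcal N_\infty(\lambda)\lesssim n/\log^2n$. By (T2) and Theorem 2, with probability at least $1-2/n$,
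$$\tfrac12C_\lambda\preceq C_{K,n}+\lambda\preceq2C_\lambda,\qquad\mathcal A_{K,P}^2\le\lambda.$$

Let $h=(L_K+\lambda)^{-1}f_\rho$ and $f_\lambda=S_K^*h$. Then $f_\rho-f_\lambda=\lambda h$, and
$$\lambda\|h\|_\rho\le R\lambda^{s/2},\qquad\|f_\rho-f_\lambda\|_\gamma\le R\lambda^{(s-\gamma)/2},\qquad\|C_\lambda^{-1/2}f_\lambda\|_{\mathcal H}\le\|h\|_\rho.$$
The part of $f_\lambda$ lost by projection satisfies
$$\|C_\lambda^{1/2}(I-P)f_\lambda\|_{\mathcal H}\le(\mathcal A_{K,P}^2+\lambda)^{1/2}\mathcal A_{K,P}\|h\|_\rho\le\sqrt2R\lambda^{s/2}.$$

Next,
$$f^{rp}_{n,\lambda}-Pf_\lambda=g_\lambda(T)P\big(S_{K,n}^*\mathbf y-C_{K,n}Pf_\lambda\big)-\big(I-Tg_\lambda(T)\big)Pf_\lambda.$$
We have $\|C_\lambda^{1/2}P(T+\lambda)^{-1/2}\|^2\le2$. The filter satisfies $(t+\lambda)g_\lambda(t)\le2E$ and $(t+\lambda)|1-tg_\lambda(t)|\le2F\lambda$. Combining these bounds,
$$\|C_\lambda^{1/2}(f^{rp}_{n,\lambda}-f_\lambda)\|_{\mathcal H}\lesssim\|\Xi\|_{\mathcal H}+\lambda^{s/2},\qquad\Xi=\frac1n\sum_j\big(y_j-f_\lambda(x_j)\big)C_\lambda^{-1/2}K_{x_j}.$$
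Since $\lambda\ge\lambda_n$,
$$\mathbb E\|\Xi\|_{\mathcal H}^2\le R^2\lambda^s+\frac{\sigma^2\mathcal N(\lambda)+R^2\lambda^s\mathcal N_\infty(\lambda)}{n}\lesssim\lambda^s.$$
Markov's inequality and (1) finish the proof.

(2) Apply Lemma 2 with $t=\underline\lambda\wedge\big(\sqrt{\lambda_n\underline\lambda}/(6E)\big)$, and let $f_\rho=R\nu^{s/2}e$. By Markov's inequality, $\|\mathbf y\|\le4R\nu^{s/2}$ with probability at least $15/16$. The filter bound gives $\|f^{rp}_{n,\lambda}\|_{\mathcal H}\le E\lambda^{-1/2}\|\mathbf y\|$. Therefore, for every $\lambda\ge\lambda_n$,
$$|\langle f^{rp}_{n,\lambda},e\rangle_\rho|=\sqrt\nu\,\big|\langle f^{rp}_{n,\lambda},P(\sqrt\nu\,e)\rangle_{\mathcal H}\big|\le\frac{4E\nu}{\sqrt{2\lambda_n\underline\lambda}}\,R\nu^{s/2}\le\tfrac12R\nu^{s/2}.$$
This coordinate alone contributes at least $R^2\nu^{s-\gamma}/4$ to the squared error. ∎

### VI. Proof of Corollary 2

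In each case we show that, for some $M\le m\le n'$,
$$d_k\approx m2^{-k}+(M\wedge n'2^{-k}).\tag{13}$$
Then (4) gives $m_*\approx m^{1/(\alpha\beta)}\vee\big(M\wedge(n')^{1/(\alpha\beta)}\big)$. The lower bound holds for each $k$ separately. For the upper bound, test $k=J$ and $2^k\asymp m/(M\vee m^{1/(\alpha\beta)})$.

*A general lower bound.* Normalize $GG^\top=I$, so that the leverage scores are $\|g_j\|^2$. By (3),
$$\omega:=\mathbb Ew_{\ell\wedge k}\le(J+2)2^{-k}w_k.$$
Take $h=k$ in (7). Given $\ell_j\ge k$, we have $\mathbb E\overline W\preceq w_kg_jg_j^\top+\omega I$. Operator convexity of the inverse then gives
$$(J+1)d_k\ge2^{-k}\sum_j\frac{w_k\|g_j\|^2}{\omega+w_k\|g_j\|^2}\ge\frac1{J+3}\sum_j\big(\|g_j\|^2\wedge2^{-k}\big).\tag{14}$$

*Flat sketches.* Here $d_k\le m\wedge n'q_k$. With (14), this gives (13) with $M=m$.

*The twin.* For any weights, the columns other than the landmarks have total leverage $m/(a+1)$. So $d_k\le(mq_k+\theta m)\wedge nq_k$. With (14), this gives (13) with $M=\theta m$ and $n'=n$.

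*Leaky Nyström.* Let $\Omega=\sum_jw_{\ell_j}G_{1j}^2$. Then $\Omega\ge w_0=2d_0^{1-\beta}$, and a column in the first row has weighted leverage $w_{\ell_j}G_{1j}^2/\Omega$. All rows have the same law, so
$$d_k\le mq_k+m\theta q_kw_k/w_0\le mq_k+\tfrac12\theta m^\beta d_k^{1-\beta}.$$
This implies $d_k\le2mq_k\vee\theta^{1/\beta}m$. We also have $d_k\le nq_k$.

For the lower bound, $m/(J+1)\le d_0\le2m\,\mathbb E(w_0/\Omega)$. Fix a column of the first row that is not its landmark. Let $\Omega'\in[w_0,\Omega]$ be the sum without this column, and put $t=\theta w_k/b$. At depth $k$, the column has leverage
$$\frac t{t+\Omega'}\ge\frac t{t+w_0}\cdot\frac{w_0}{\Omega'}.$$
The sum $\Omega'$ is independent of the column's depth, and $\mathbb E(w_0/\Omega')\ge1/(2J+2)$. Summing over the $mb$ such columns gives
$$d_k\gtrsim J^{-1}\min\big\{nq_k,\ m\theta\,(d_0/d_k)^{\beta-1}\big\}.$$
Since $d_0\ge m/(J+1)$, it follows that $d_k\gtrsim J^{-1}(nq_k\wedge\theta^{1/\beta}m)$. Finally, $d_k\ge2^{-k}m/(J+1)$ by (3). This proves (13) with $M=\theta^{1/\beta}m$ and $n'=n$. ∎

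## References

- Aida, S., Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1.
- Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *COLT*.
- Chen, Y., Yang, Y. (2021). Accumulation of sub-sampling matrices with applications to statistical computation. arXiv:2103.04031.
- Cohen, M. B., Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Dunagan, J., Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* 68.
- Fischer, S., Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
- Heidary, D. (2026). SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
- Lin, J., Cevher, V. (2018). Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces. *ICML*; arXiv:1803.04371.
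- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.
- Rudi, A., Camoriano, R., Rosasco, L. (2015). Less is more: Nyström computational regularization. *NeurIPS*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tropp, J. A. (2025). Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578.
- Wang, C., Wang, Y. (2026). Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948.
- Yang, Y., Pilanci, M., Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Ann. Statist.* 45.
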